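# Collision-free remote estimation with one round of local communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors sharing a collision channel lose every packet when more than $k$ of them transmit. Threshold schemes make this event rare, and quantile schemes rule it out after a delay that depends on the data. This paper asks what it costs to rule it out after a single exchange between neighbors. The $n$ measurements are i.i.d. with a symmetric, continuous, positive density and finite variance, decisions ignore their signs, and $k=\lfloor\alpha n\rfloor$ for a fixed $\alpha$.

Suppose that all sensors use one rule, which must be collision-free on every connected $d$-regular graph, of any size, with edge discrepancy at most $\theta$. Let $d\to\infty$ with $100/\sqrt d\le\theta\to0$. For a known distribution, the least excess mean-squared error over the centralized limit is
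$$(1+o(1))\,\tau\Big(\frac{\theta}{\alpha}+\sqrt{\frac{\alpha(1-\alpha)\ln d}{d}}\Big),$$
where $\tau$ is the upper $\alpha$-quantile of a squared measurement. One bit per sensor attains it. For Gaussian measurements whose standard deviation is only known to lie in $[1,2]$, the minimax excess has the larger order $\sqrt\theta$. Strategies tailored to a given $d$-regular graph of girth at least five still lose $\Omega(1/\sqrt{d\ln d})$. Finally, a consensus version of the one-bit rule is collision-free on every graph after every even number of rounds.

## I. Introduction

In a sensor network with limited bandwidth, only some sensors can report to the fusion center at a time, and they should be the ones holding the most informative measurements. This is hard to arrange on a collision channel. A sensor cannot see how many others have informative measurements, and one transmission too many destroys every packet. When the loss of a whole slot is unacceptable, a designer needs a guarantee against collisions that holds by a fixed deadline.

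Zhang, Vasconcelos, Cui and Mitra [1] studied $n$ sensors with i.i.d. measurements and a channel that carries at most $k$ packets. Without local communication, they optimize a common threshold $T$, whose mean-squared error (MSE) they denote by $\mathcal J_{n,k}(T)$. With local communication over a graph, they propose two basic schemes. The consensus-based scheme is fast but can collide. The quantile-based scheme stops colliding after a number of rounds that depends on the measurements.

We ask how well one can do if collisions must be impossible after *one* round. The constraint is global, while each sensor sees only $d$ neighbors in an arbitrarily large network. With no communication, the only collision-free option is to silence all but $k$ sensors in advance.

On well-mixed graphs of large degree, one round nevertheless brings the error close to the centralized one. Each sensor rehearses the threshold scheme of [1] in its own neighborhood, as if that neighborhood had a small collision channel of its own. It transmits only if its packet would survive the rehearsal. We show that this rule is collision-free and, in the setting of the abstract, asymptotically optimal.

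### A. Related Literature

The closest work is [1]. Its Theorem 4 shows that the quantile-based scheme eventually selects the $k$ or $k-1$ largest measurements. Zhang and Vasconcelos extended that scheme to noisy links [2] and bounded the number of iterations of an accelerated version [3]. Their bound depends on the gap around the $k$-th largest value. For continuous data this gap can be arbitrarily small, so no fixed deadline results. In the mean-field model of [4], collisions disappear in the limit of infinitely many sensors. To our knowledge, the least error compatible with zero collisions at a fixed delay has not been studied.

Hard global constraints appear in team theory [5], [6] and in contention resolution [7], [8], where a central party enforces them. Distributed methods whose iterates are always feasible are known for divisible resources [9], [10]. Here the decisions are binary and simultaneous, and no party sees their sum.

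Our arguments use several known ideas. Counting like-minded neighbors in one round is the basis of the cut algorithms of Shearer [11] and Hirvonen et al. [12], whose guarantees hold in expectation. Our feasibility proofs are edge counts of the kind used by Alon and Chung [13]. Fooling a local rule with a graph assembled from chosen neighborhoods is standard in distributed computing [14]. Graphs with prescribed neighborhood statistics are constructed in [15], [16], and we use a colored configuration model similar to that of [16]. The additional task here is to keep the graph well mixed while forcing too many sensors to transmit. Our bound for a given graph combines the size-biasing behind the friendship paradox [17] with a binomial computation like Shearer's.

### B. Contributions

Under the assumptions of Section II, the contributions are as follows.

- We consider common rules that must be collision-free on all connected $d$-regular graphs of discrepancy at most $\theta$, where $100/\sqrt d\le\theta\to0$.
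  1. For a known distribution, we find the optimal loss with its leading constant (Theorem 1). The lower bound allows private randomness and messages of unlimited precision. The matching rule sends one bit, and its MSE is exactly the function $\mathcal J_{d+1,\ell}(T)$ of [1], for an explicit $\ell$.
  2. For Gaussian measurements with unknown standard deviation in $[1,2]$, the minimax loss is $\Theta(\sqrt\theta)$ (Theorem 3). A rule based on local ranks attains this order.
- For arbitrary collision-free one-round strategies on a given $d$-regular graph of girth at least five, the loss is $\Omega(1/\sqrt{d\ln d})$ (Theorem 2). On large random regular graphs, knowledge of the topology is worth at most a factor $O(\ln d)$.
- On any graph, average consensus on one-bit flags gives a collision-free strategy after any even number of rounds (Theorem 4).

## II. Problem Formulation

We use the system of [1]. Sensor $i$ observes $X_i$. The measurements are i.i.d., with finite variance and a pdf $f_X$ that is symmetric, continuous and positive. Sensor $i$ makes a decision $D_i\in\{0,1\}$, and $\mathbb D\triangleq\{i\mid D_i=1\}$. If $|\mathbb D|\le k$, the fusion center receives $Y=\{(i,X_i)\mid i\in\mathbb D\}$. Otherwise a collision occurs. The cost is
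$$\mathcal J\triangleq\frac1n\sum_{i=1}^n\mathbf E\big[(X_i-\mathbf E[X_i\mid Y])^2\big].$$

Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. Put $V_i\triangleq X_i^2$, define $\tau$ by $\mathbf P(V_i\ge\tau)=\alpha$, and let $B_i\triangleq\mathbf 1(V_i\ge\tau)$. The *loss* of a strategy is
$$\Delta\triangleq\mathcal J-\mathcal J^L_\alpha,\qquad \mathcal J^L_\alpha\triangleq\mathbf E[V\mathbf 1(V<\tau)].$$
The centralized top-$k$ cost $\mathcal J^L_{n,k}$ of [1] equals $\mathcal J^L_\alpha+O(1/n)$, by Lemma 5(b) below applied to the complete graph.

The *state* of sensor $i$ is $\omega_i\triangleq(V_i,U_i)$, where $U_i$ is an independent uniform random number. We write $\Omega$ for the state space, $P$ for the law of a state, and $P^d$ for its $d$-fold product. The sensors are the nodes of a simple undirected graph $\mathbb G$.

**Definition 1 (One-round strategy).** In a one-round strategy, $D_i$ is a measurable function of the states of $i$ and its neighbors. A strategy is *collision-free* if $|\mathbb D|\le k$ with probability one.

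*Remark 1.* As in all the schemes of [1], decisions do not depend on the signs of the measurements. Sign-dependent decisions could signal to the fusion center, and we do not consider them.

**Definition 2 (Discrepancy).** For node sets $A,A'$, let $e(A,A')$ count the adjacent ordered pairs in $A\times A'$. For $d\ge3$, the class $\mathcal G(d,\theta)$ consists of all connected $d$-regular graphs, with any number $n$ of nodes, such that
$$\Big|e(A,A')-\frac dn|A||A'|\Big|\le\theta dn\quad\text{for all }A,A'.\tag{1}$$

*Remark 2.* Let $\mathbf W\triangleq\mathbf I-\mathbf L/d_{\max}$ be the consensus matrix of [1], where $\mathbf L$ is the graph Laplacian. Let $\lambda\triangleq\|\mathbf W-\frac1n\mathbf 1\mathbf 1^T\|$. A centered indicator vector has squared norm at most $n/4$, so a regular graph satisfies (1) with $\theta=\lambda/4$. By Friedman's theorem [18], for fixed $d$ a uniformly random $d$-regular graph has $\lambda\le2/\sqrt d$ with probability tending to one as $n\to\infty$. Thus $\mathcal G(d,\theta)$ contains almost all large $d$-regular graphs when $\theta\ge1/(2\sqrt d)$.

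**Definition 3 (Common rule).** A common rule is a measurable map $\phi:\Omega\times\Omega^d\to\{0,1\}$ that is symmetric in its last $d$ arguments. Every sensor applies it to its own state and those of its neighbors. The rule is *admissible* if it is collision-free on every graph in $\mathcal G(d,\theta)$.

**Problem 1.** Given $\alpha$, $f_X$, $d$ and $\theta$, find the infimum $\Delta^\star(d,\theta)$ of the loss over all admissible rules.

Lemma 1 below shows that the loss of an admissible rule is the same on all graphs in the class. We study the regime
$$d\to\infty,\qquad 100/\sqrt d\le\theta=\theta_d\to0,\tag{2}$$
and write
$$\rho_d\triangleq\sqrt{\alpha(1-\alpha)\ln d/d}.$$
The positive constants $c,C$ depend only on $\alpha$ and $f_X$, and may change from line to line.

## III. Optimal collision-free scheme with a known distribution

### A. The veto rule

We first split the loss into a term for unused capacity and a term for selecting the wrong sensors.

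**Lemma 1.** Every collision-free strategy that depends only on the states satisfies $\mathcal J=\frac1n\sum_i\mathbf E[V_i(1-D_i)]$ and
$$\Delta=\tau\Big(\alpha-\frac1n\sum_i\mathbf E D_i\Big)+\frac1n\sum_i\mathbf E\big[|V_i-\tau|\,|B_i-D_i|\big].\tag{3}$$
Both terms are nonnegative.

*Proof:* Given all the states, the signs are independent and uniform. Hence the estimate of a silent sensor's measurement is zero, which gives the formula for $\mathcal J$. For (3), average the identity
$$V_i(B_i-D_i)=\tau(B_i-D_i)+|V_i-\tau|\,|B_i-D_i|.$$
The first term of (3) is nonnegative because $|\mathbb D|\le\alpha n$. ∎

In the *veto rule* with parameters $(T,\ell)$, each sensor sends the flag $u_i\triangleq\mathbf 1(|X_i|\ge T)$ to its neighbors. It transmits if it is flagged and at most $\ell-1$ of its neighbors are flagged.

**Lemma 2.** Let $\theta\le\alpha^2$ and $\ell=1+\lfloor(\alpha-\theta/\alpha)d\rfloor$. For every $T$, the veto rule is admissible. Its cost is
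$$\mathcal J_{d+1,\ell}(T)=\mathbf E[X^2]-\mathbf E[X^2\mathbf 1(|X|\ge T)]\;\mathbf P\big(\mathrm{Bin}(d,\beta)\le\ell-1\big),\tag{4}$$
where $\beta=\mathbf P(|X|\ge T)$.

*Proof:* Suppose that $|\mathbb D|=an>0$. All transmitters are flagged, so each has at most $\ell-1$ neighbors in $\mathbb D$. By (1),
$$a^2-\theta\le\frac{e(\mathbb D,\mathbb D)}{dn}\le a\Big(\alpha-\frac\theta\alpha\Big).$$
Since $a\mapsto a-\theta/a$ is increasing, $a\le\alpha$. The cost follows from Lemma 1 and independence. It is the expression in [1, Lemma 2] with $(n,k)$ replaced by $(d+1,\ell)$. ∎

*Remark 3.* The guarantee holds for every vector of measurements, so it survives any error in the statistical model. By [1, Theorem 1], the cost (4) is strictly quasi-convex in $T$. The numerical method of [1] therefore tunes the veto rule as well.

### B. A lower bound to Problem 1

A general rule can respond to its neighbors in any measurable way. The following lemma constrains all such rules. It is proved by building a graph on which nearly every sensor with a state in a chosen set $S$ sees a neighborhood that makes it transmit.

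For a rule $\phi$, let $\Gamma_x\triangleq\{y\in\Omega^d\mid\phi(x,y)=1\}$ and $g(x)\triangleq P^d(\Gamma_x)$. For $0<P(S)<1$, let
$$P_{S,q}\triangleq qP(\cdot\mid S)+(1-q)P(\cdot\mid S^c).$$
We write $\mathrm{KL}$ for relative entropy.

**Lemma 3.** Let $\phi$ be admissible and $0<P(S)<1$. Let $0<q\le m<1$ satisfy $m(m-q)\le(1-m)^2$. Let $(K_x)_{x\in S}$ be a measurable family of probability measures on $\Omega^d$ with $K_x(\Gamma_x)=1$, and put
$$\varepsilon\triangleq\frac2{\sqrt d}+\int\sqrt{\frac2d\,\mathrm{KL}\big(K_x\,\|\,P_{S,q}^d\big)}\;P(dx\mid S).\tag{5}$$
If $m(m-q)+15\varepsilon\le\theta$, then $m\le\alpha+3\varepsilon$.

*Proof:* See Appendix A. ∎

In the construction, about a fraction $m$ of all states lie in $S$, but a sensor with a state in $S$ sees a fraction of about $q$. The next lemma supplies the set $S$. Write $\mathbb B\subset\Omega$ for the set of states with $V\ge\tau$.

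**Lemma 4.** Let $\phi$ be a common rule that is collision-free on some $d$-regular graph, with loss $\Delta$ and $\beta\triangleq\mathbf E\phi-1/d>0$. There is a set $S$ with $P(S)=\beta$ such that $g\ge1/d$ on $S$ and, for all $r\in(0,1/2]$,
$$P(S\cap\{g<1-r\})\le C\sqrt{\Delta/r},\qquad P(S\setminus\mathbb B)\le C\sqrt\Delta.$$
Moreover, $0\le\alpha-\beta\le\Delta/\tau+1/d$.

*Proof:* See Appendix B. ∎

**Theorem 1.** In the regime (2),
$$\Delta^\star(d,\theta)=(1+o(1))\,\tau\Big(\frac\theta\alpha+\sqrt{\frac{\alpha(1-\alpha)\ln d}{d}}\Big).$$
The veto rule of Lemma 2, with the threshold that minimizes (4), attains this loss.

*Proof:* See Appendix C. ∎

*Remark 4.* The two terms have different sources. The graph can hide an excess $\theta/\alpha$ of large measurements from the sensors that hold them. A further excess of almost $\rho_d$ is visible to those sensors, but ordinary sampling noise produces it too often for them to fall silent whenever they see it. The channel must leave room for both.

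### C. Strategies designed for a given graph

Theorem 1 concerns one rule that serves a whole class of graphs. We now let each sensor use its own rule, designed with full knowledge of the graph.

**Theorem 2.** There are $c,C,d_0>0$, depending only on $\alpha$ and $f_X$, with the following property. Let $\mathbb G$ be $d$-regular with $d\ge d_0$, and let $\zeta$ be the fraction of its nodes that lie on a cycle of length three or four. Every collision-free one-round strategy on $\mathbb G$ satisfies
$$\Delta\ge\frac{c}{\sqrt{d\ln d}}-C\zeta.$$

*Proof:* See Appendix D. ∎

*Remark 5.* For fixed $d$, a random $d$-regular graph has a bounded expected number of short cycles, so $\zeta\to0$ in probability as $n\to\infty$. By Remark 2 and Theorem 1 with $\theta=100/\sqrt d$, the veto rule is then within a factor $O(\ln d)$ of the best one-round strategy for that graph.

Some condition on short cycles is necessary. On disjoint cliques of size $d+1$, selecting the $\lfloor\alpha(d+1)\rfloor$ largest measurements in each clique loses only $O(1/d)$, by Lemma 5(b).

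## IV. Collision-free schemes with unknown variance or more rounds

### A. Quantile-based scheme

One purpose of local communication in [1] is to learn an unknown variance. A neighborhood determines the variance to within $O(1/\sqrt d)$, so one might expect Theorem 1 to remain valid when it is unknown. We show that it does not.

In the *rank rule* with parameter $\ell$, a sensor transmits if at most $\ell-1$ of its neighbors have a larger magnitude. This rule does not use $f_X$.

**Lemma 5.** (a) If $\ell=\lfloor(\alpha-\sqrt{2\theta})d\rfloor\ge1$ and $\theta>0$, the rank rule is admissible.

(b) If the rank rule is collision-free and $\delta\triangleq|\alpha-\ell/d|+1/d\to0$, its loss is
$$\tau\Big(\alpha-\frac{\ell}{d+1}\Big)+O\Big(\delta^2+\frac1d\Big).$$

*Proof:* See Appendix E. ∎

Let $\Delta_\sigma(\phi)$ denote the loss when $X\sim\mathcal N(0,\sigma^2)$. These laws have the same null sets, so admissibility does not depend on $\sigma$.

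**Theorem 3.** There are $c,C>0$, depending only on $\alpha$, such that in the regime (2), for all large $d$,
$$c\sqrt\theta\le\inf_{\phi\text{ admissible}}\ \sup_{\sigma\in[1,2]}\Delta_\sigma(\phi)\le C\sqrt\theta.$$
The rank rule of Lemma 5(a) attains the upper bound. Its loss is $(1+o(1))\tau\sqrt{2\theta}$ for every $f_X$ allowed in Section II.

*Proof:* See Appendix F. ∎

*Remark 6.* At $\theta=100/\sqrt d$, not knowing the variance raises the order of the loss from $\sqrt{\ln d/d}$ to $d^{-1/4}$. The cause is that sensors can be made to disagree. A fraction $s$ of them, lying just below the threshold, can be shown neighborhoods typical of a variance that is smaller by order $s$. They then transmit. Arranging this disturbs only an $O(s^2)$ fraction of the edges.

*Remark 7.* Theorem 3 concerns the whole class $\mathcal G(d,\theta)$. We do not claim that its lower bound holds on each member of the class, or on a random regular graph.

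### B. Consensus-based scheme

With two or more rounds, the guarantee needs no assumption on the graph. Starting from the flags $\boldsymbol u$, run $t$ rounds of the consensus iteration of [1] and set
$$\boldsymbol y(t)=\mathbf W^t\boldsymbol u,\qquad D_i=u_i\,\mathbf 1\big(y_i(t)\le\alpha\big).\tag{6}$$

**Theorem 4.** Let $\mathbb G$ be any graph with at least one edge, and let $t$ be even. Then (6) gives $|\mathbb D|\le k$ for every $\boldsymbol u\in\{0,1\}^n$. Let $v\triangleq\max_i(\mathbf W^{2t})_{ii}$. If $f_X$ is known and $u_i=\mathbf 1(|X_i|\ge T)$, a suitable $T$ gives
$$\Delta\le C\sqrt{v\ln(e/v)}.$$

*Proof:* The matrix $\mathbf W^t$ has nonnegative entries, is positive semidefinite, and fixes $\mathbf 1$. Hence $\mathbf W^t\succeq\frac1n\mathbf 1\mathbf 1^T$, and
$$\frac{|\mathbb D|^2}{n}\le\mathbf 1_{\mathbb D}^T\mathbf W^t\mathbf 1_{\mathbb D}\le\mathbf 1_{\mathbb D}^T\mathbf W^t\boldsymbol u\le\alpha|\mathbb D|.$$
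This proves the first claim.

Let $\delta=\sqrt v+\frac12\sqrt{v\ln(1/v)}$. If $\delta>\alpha/2$, the bound follows from $\Delta\le\mathbf E[V]$. Otherwise choose $T$ with $\mathbf P(|X|\ge T)=\alpha-\delta$, so that $T\le C$. Each row of $\mathbf W^t$ has squared norm at most $v$, and in particular $(\mathbf W^t)_{ii}\le\sqrt v$. Hoeffding's inequality gives $\mathbf P(y_i(t)>\alpha\mid V_i)\le\sqrt v$. Thus $\Delta\le T^2\delta+\mathbf E[V]\sqrt v$. ∎

*Remark 8.* Since the flags are arbitrary, (6) can be applied to the tentative decisions of any scheme in [1] to make it collision-free. In general $v\le1/n+\lambda^{2t}$. On a $d$-regular graph of girth at least five, $t=2$ gives $v\le2/d^2$ and a loss of $O(\sqrt{\ln d}/d)$. For large $d$, this is well below the one-round limit of Theorem 2.

## V. Conclusions

One round of local communication can rule out collisions at a small cost on well-mixed graphs of large degree. For common rules in the regime (2) and a known distribution, we found this cost to leading order. It is attained by rehearsing the threshold scheme of [1] in each neighborhood. In the same setting, an unknown Gaussian variance raises the cost to the order of the square root of the discrepancy.

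Three questions remain open. The first is to close the logarithmic gap for strategies designed for a given random regular graph. The second is to find the cost of an unknown variance on such a graph. The third is to determine the optimal collision-free loss after $t\ge2$ rounds, for which Theorem 4 gives only an upper bound.

## Appendix A: Proof of Lemma 3

*Step 1: A law for neighborhoods.* Let $\mu=P_{S,m}$ and
$$\pi=\mu\otimes\mu-m(m-q)\big(P(\cdot\mid S)-P(\cdot\mid S^c)\big)^{\otimes2}.$$
The assumptions make $\pi$ a symmetric probability measure with marginals $\mu$ and a bounded density with respect to $P^2$. Its conditional law $\pi_x$, given the first coordinate, depends only on whether $x\in S$. For $x\in S$ it equals $P_{S,q}$. For all $f,f':\Omega\to[0,1]$,
$$\Big|\int f\otimes f'\,d\pi-\int f\,d\mu\int f'\,d\mu\Big|\le m(m-q).\tag{7}$$

Set $K_x=\pi_x^d$ for $x\notin S$. Let $Q$ be the law of $(x_0,\dots,x_d)$ when $x_0\sim\mu$ and $(x_1,\dots,x_d)\sim K_{x_0}$. Then $Q(\phi=1)\ge m$. Since $\varepsilon$ is finite, $Q\ll P^{d+1}$.

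For measurable $s:\Omega^2\to[-1,1]$, put
$$Z_s=\frac1d\sum_{j=1}^ds(x_0,x_j)-\int s(x_0,y)\,\pi_{x_0}(dy).$$
Fix $x_0=x$. Under $\pi_x^d$, Hoeffding's lemma gives $\mathbf Ee^{z|Z_s|}\le2e^{z^2/(2d)}$ for $z>0$. The entropy inequality $\mathbf E_KF\le\mathrm{KL}(K\|R)+\ln\mathbf E_Re^F$, optimized over $z$, then yields
$$\mathbf E_{K_x}|Z_s|\le\sqrt{\tfrac2d\big(\mathrm{KL}(K_x\|\pi_x^d)+\ln2\big)}.$$
Integrating and using $\sqrt{2\ln2}<1.2$, we obtain
$$\mathbf E_Q|Z_s|\le\varepsilon-0.8/\sqrt d.\tag{8}$$

*Step 2: Discretization.* Fix $0<\eta<\min\{\varepsilon/2,1\}$. Let $\Sigma$ be a finite partition of $\Omega$ that refines $\{S,S^c\}$. Call its cells *letters*, and call the elements $\boldsymbol a=(a_0,\dots,a_d)$ of $\Sigma^{d+1}$ *types*. A type of positive probability is *accepting* if $P^{d+1}(\phi=1\mid\boldsymbol a)\ge1-\eta$.

Take an increasing sequence of such partitions that generates the Borel sets. By martingale convergence, these conditional probabilities converge to $\phi$ almost surely under $P^{d+1}$, and hence under $Q$. Also, $P$ has no atoms. We can therefore fix $\Sigma$ so that
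$$Q(\text{accepting types})\ge m-\eta,\qquad\sum_{a\in\Sigma}\pi(a,a)\le\eta,$$
where $\pi(a,b)$ denotes $\pi(a\times b)$.

In the rest of the proof, $N\to\infty$ and the constants in $O(\cdot)$ may depend on everything else. Take $N$ nodes, of which $NQ(\boldsymbol a)+O(1)$ have type $\boldsymbol a$, with none if $Q(\boldsymbol a)=0$. A node of type $\boldsymbol a$ has letter $a_0$ and $d$ half-edges, of *kinds* $(a_0,a_1),\dots,(a_0,a_d)$.

For a node set $A$, let $h_A(a,b)$ be the number of half-edges of kind $(a,b)$ at nodes of $A$, divided by $dN$. Write $h$ when $A$ consists of all nodes. Let $F_A(\boldsymbol a)$ be the fraction of the nodes of type $\boldsymbol a$ that lie in $A$, and let $f_A(a)=\mathbf E_Q[F_A\mid a_0=a]$. Then $|A|/N=\int f_A\,d\mu+O(1/N)$. For large $N$ and all $A$,
$$\sum_{a,b}\big|h_A(a,b)-f_A(a)\pi(a,b)\big|\le\varepsilon.\tag{9}$$
Indeed, if $s(a,b)$ is the sign of the difference, the sum equals $\mathbf E_Q[F_AZ_s]+O(1/N)$, and (8) applies.

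*Step 3: Matching.* Order the half-edges of each kind uniformly at random, independently across kinds. For $a\ne b$, join the $r$-th half-edge of kind $(a,b)$ to the $r$-th of kind $(b,a)$ whenever both exist. This creates no loops. By (9) and the symmetry of $\pi$, at most $(\varepsilon+\eta)dN$ half-edges remain free.

Let $e_0$ count adjacent ordered pairs in this multigraph, with multiplicity. With the convention $0/0=0$,
$$\frac{\mathbf Ee_0(A,A')}{dN}=\sum_{a\ne b}\frac{h_A(a,b)\,h_{A'}(b,a)}{\max\{h(a,b),h(b,a)\}}.$$
The function $(x,y,z)\mapsto xy/z$ is 1-Lipschitz in the $\ell^1$ norm on the convex set $\{0\le x,y\le z\}$. By (9), the right side is therefore within $4\varepsilon+\eta$ of $\sum_{a,b}f_A(a)f_{A'}(b)\pi(a,b)$.

A transposition in one of the orders changes $e_0(A,A')$ by at most 2. Exposing the orders one position at a time thus gives a martingale with $dN$ increments bounded by 2. By Azuma's inequality,
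$$\mathbf P\big(|e_0(A,A')-\mathbf Ee_0(A,A')|\ge4N\sqrt d\big)\le2e^{-2N}.$$
There are $4^N$ pairs $(A,A')$, and $4/\sqrt d\le2\varepsilon$. Using (7), we conclude that with probability tending to one,
$$\Big|e_0(A,A')-\frac dN|A||A'|\Big|\le\big(m(m-q)+7\varepsilon\big)dN\quad\text{for all }A,A'.\tag{10}$$

Each kind that occurs has at least a constant times $N$ half-edges. There are $O(N^2)$ possible pairs of parallel edges, each present with probability $O(N^{-2})$. We may therefore fix an outcome that satisfies (10) and has $O(1)$ parallel edges. Delete those edges, freeing their half-edges.

*Step 4: Completion.* For each letter $b$, let $r_b$ be the number of free half-edges of kinds $(\cdot,b)$. If $r_b>0$, add $\lceil r_b/d\rceil+d$ new nodes with letter $b$. Attach the free half-edges to them in cyclic order, listing those of the same node consecutively. This creates no parallel edges and no degree above $d$. Every original node now has exactly the neighboring letters prescribed by its type.

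The new nodes lack $O(1)$ half-edges in total. If this number is odd, then $d$ is odd, and adding an isolated node makes it even. Pair the missing half-edges. Attach each pair to the two deficient nodes of a new $(d+1)$-clique with one edge removed. The result is a simple $d$-regular graph with
$$n\le(1+\tfrac32\varepsilon)N+O(1)$$
nodes.

This graph has at most $n/d$ components. If there is more than one, delete from the $r$-th component an edge $i_rj_r$ that lies on a cycle, and add the edges $j_ri_{r+1}$ cyclically. The graph is now connected, and the neighborhoods of at most $2n/d$ nodes have changed.

Let $A,A'$ be node sets of the final graph, and let $A_0,A_0'$ be their original nodes. Then
$$|e(A,A')-e_0(A_0,A_0')|\le2d(n-N)+2n/d+O(1),$$
$$\Big|\frac dn|A||A'|-\frac dN|A_0||A_0'|\Big|\le2d(n-N).$$
For large $N$, these two errors sum to at most $8\varepsilon dn$. By (10) and the hypothesis, the graph belongs to $\mathcal G(d,\theta)$.

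*Step 5: Counting transmitters.* Draw the states independently, using $P(\cdot\mid a)$ at nodes with letter $a$ and $P$ at nodes without a letter. This law is absolutely continuous with respect to $P^n$. Since $\phi$ is admissible, $|\mathbb D|\le\alpha n$ almost surely under it.

An original node with an accepting type and an unchanged neighborhood transmits with probability at least $1-\eta$. Therefore
$$(1-\eta)\big[(m-\eta)N-O(1)-2n/d\big]\le\alpha n.$$
Letting $N\to\infty$ and then $\eta\to0$ gives
$$m-\tfrac32\varepsilon\le\frac{m}{1+\frac32\varepsilon}\le\alpha+\frac2d\le\alpha+\varepsilon.\qquad∎$$

## Appendix B: Proof of Lemma 4

The bounds on $\alpha-\beta$ follow from Lemma 1.

The density of $V$ is bounded near $\tau$, so $\mathbf P(|V-\tau|\le z)\le Cz$ for all $z>0$. Taking $z=P(E)/(2C)$ shows that $\mathbf E[|V-\tau|\mathbf 1_E]\ge cP(E)^2$ for every measurable $E\subset\Omega$. Apply this to
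$$E_r=\mathbb B\cap\{g<1-r\},\qquad E'=\mathbb B^c\cap\{g\ge1/2\}.$$
The second term of (3) gives $P(E_r)\le C\sqrt{\Delta/r}$ and $P(E')\le C\sqrt\Delta$.

Since $\mathbf E\phi\le P(g\ge1/d)+1/d$, we have $P(g\ge1/d)\ge\beta$. As $P$ has no atoms, there are a level $z\ge1/d$ and a set $S$ with $P(S)=\beta$ and $\{g>z\}\subset S\subset\{g\ge z\}$. For this set,
$$P(S\cap\{g<1-r\})=\big(\beta-P(g\ge1-r)\big)_+\le P(E_r),$$
because $\beta\le\alpha$ and $P(g\ge1-r)\ge\alpha-P(E_r)$. Finally, $S\setminus\mathbb B\subset(S\cap\{g<1/2\})\cup E'$. ∎

## Appendix C: Proof of Theorem 1

*Upper bound.* Fix $\kappa>1$ and choose $T$ with $\beta=\mathbf P(|X|\ge T)=\alpha-\theta/\alpha-\kappa\rho_d$. Then $\beta\to\alpha$ and $T^2\to\tau$. By Bernstein's inequality,
$$\mathbf P(\mathrm{Bin}(d,\beta)\ge\ell)\le\exp\Big(-\frac{d\kappa^2\rho_d^2}{2\beta(1-\beta)+\frac23\kappa\rho_d}\Big)=d^{-\kappa^2/2+o(1)}=o(\rho_d).$$
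By (4), the loss is at most $T^2(\theta/\alpha+\kappa\rho_d)+o(\rho_d)$. Since $\kappa>1$ was arbitrary, the upper bound follows.

*Lower bound.* We use two facts about conditioning. For probability measures $P\ll R$ and an event $\Gamma\subset\Omega^d$ with $P^d(\Gamma)\ge1/d$,
$$\mathrm{KL}\big(P^d(\cdot\mid\Gamma)\,\|\,P^d\big)=\ln\frac1{P^d(\Gamma)},\qquad \mathrm{KL}\big(P^d(\cdot\mid\Gamma)\,\|\,R^d\big)\le2\ln d+d\,\chi^2(P\|R).\tag{11}$$
The first is immediate. For the second, Jensen's inequality bounds the relative entropy by the logarithm of the second moment of the density under $R^d$. That moment is at most $d^2(1+\chi^2(P\|R))^d$.

Fix $\kappa\in(0,1)$. By the upper bound, it suffices to consider admissible rules $\phi=\phi_d$ with $\Delta=O(\theta+\rho_d)$. Let $S$ and $\beta$ be given by Lemma 4, so that $\beta\to\alpha$. Passing to subsequences, we may assume that one of two cases holds.

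*Case 1: $\theta/\rho_d\to\infty$.* Take $q=\beta$, so that $P_{S,q}=P$, and let $K_x=P^d(\cdot\mid\Gamma_x)$. By (11), the relative entropies in (5) are at most $\ln d$. Hence $\varepsilon=O(\rho_d)=o(\theta)$.

*Case 2: $\theta=O(\rho_d)$.* Take $q=\beta+\kappa\rho_d$ and $R=P_{S,q}$. Under $R^d$, the variable $\ln(dR^d/dP^d)$ is an affine function of a $\mathrm{Bin}(d,q)$ variable. It has mean $(\kappa^2/2+o(1))\ln d$ and variance $O(\ln d)$. Choose $\kappa^2/2<\gamma'<\gamma<1/2$. By Chebyshev's inequality,
$$R^d\big(dR^d/dP^d>d^{\gamma'}\big)\to0.$$

If $x\in S$ and $g(x)\ge1-d^{-\gamma}$, then $R^d(\Gamma_x^c)\le d^{\gamma'-\gamma}+o(1)\le1/2$ for large $d$, uniformly in $x$. For these $x$, take $K_x=R^d(\cdot\mid\Gamma_x)$. Its relative entropy is at most $\ln2$.

For the remaining $x\in S$, take $K_x=P^d(\cdot\mid\Gamma_x)$. Since $\chi^2(P\|R)=(q-\beta)^2/(q(1-q))$, (11) bounds its relative entropy by $O(\ln d)$. By Lemma 4, these states have measure $O(\sqrt{\rho_dd^\gamma})$, which decays as a power of $d$. Therefore
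$$\varepsilon\le\frac{2+\sqrt{2\ln2}+o(1)}{\sqrt d}\le\frac4{\sqrt d}.$$

In both cases, for large $d$,
$$15\varepsilon\le\theta,\qquad\varepsilon=o(\theta+\rho_d),\qquad q-\beta=\kappa\rho_d+o(\theta+\rho_d).$$
Let $m\ge q$ solve $m(m-q)=\theta-15\varepsilon$. Then $m\to\alpha$ and $m-q=\theta/\alpha+o(\theta+\rho_d)$. Lemma 3 applies for large $d$ and gives $m\le\alpha+3\varepsilon$. Hence
$$\alpha-\beta\ge\theta/\alpha+\kappa\rho_d-o(\theta+\rho_d).$$
By Lemma 4, $\Delta\ge\tau(\alpha-\beta-1/d)$. Since $\kappa<1$ was arbitrary, the lower bound follows. ∎

## Appendix D: Proof of Theorem 2

We reweight the law of the states so that large measurements become more frequent, while sensors near the threshold see no change. Throughout, $d$ is large.

Partition $\Omega$ into $H=\{V>2\tau\}$, $L=\{V<\tau/2\}$ and the remainder $M$. Put $p=P(M)$ and
$$\psi=\frac{\mathbf 1_H}{P(H)}-\frac{\mathbf 1_L}{P(L)}.$$
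Let $Z\sim\mathrm{Bin}(d-1,p)$ have a mode at $z_0$, and let $\xi=\mathbf P(Z=z_0)$. Then $c/\sqrt d\le\xi\le C/\sqrt d$. The function $w(z)=\mathbf 1(z\le z_0)-\mathbf P(Z<z_0)$ satisfies
$$|w|\le1,\qquad\mathbf Ew(Z+1)=0,\qquad\mathbf Ew(Z)=\xi.\tag{12}$$

Let $\nu_j$ be the number of neighbors of $j$ with a state in $M$. With $\gamma=1/\sqrt{\ln d}$, define
$$\Lambda=\prod_{j=1}^n\big(1+\gamma\,w(\nu_j)\,\psi(\omega_j)\big).$$
Each factor lies in $[0,2]$. Given the set $\{j\mid\omega_j\in M\}$, the $\nu_j$ are fixed and the $\psi(\omega_j)$ are independent with mean zero. Hence $\mathbf E\Lambda=1$. A collision-free strategy therefore satisfies
$$\sum_i\mathbf E[\Lambda D_i]\le\alpha n.\tag{13}$$

Let $i$ lie on no cycle of length three or four, and let $\mathbb N_i$ be its set of neighbors. Let $\Lambda_i$ be the conditional expectation of $\Lambda$ given the states in $\{i\}\cup\mathbb N_i$. The factors of $\Lambda$ outside this set integrate to one, by the argument just given. The variables $\nu_j-\mathbf 1_M(\omega_i)$, $j\in\mathbb N_i$, are independent copies of $Z$, independent of the states in $\{i\}\cup\mathbb N_i$. By (12),
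$$\Lambda_i=\big(1+\gamma w(\nu_i)\psi(\omega_i)\big)\prod_{j\in\mathbb N_i}\big(1+\gamma\xi\,\mathbf 1(\omega_i\notin M)\,\psi(\omega_j)\big).$$
This formula has three consequences.

1. If $\omega_i\in M$, then $\Lambda_i=1$.
2. Since $\nu_i\sim\mathrm{Bin}(d,p)$, we have $\mathbf E[\Lambda_i\mathbf 1_H(\omega_i)]=P(H)+\gamma\mathbf Ew(\nu_i)=P(H)+\gamma(1-p)\xi$.
3. For $r=\ln d$, the bound $1+x\le e^x$ and Hoeffding's lemma give $\|\Lambda_i\|_r\le2\exp(Cdr\gamma^2\xi^2)\le C$. By Hölder's inequality, every event $F$ satisfies $\mathbf E[\Lambda_i\mathbf 1_F]\le C\,\mathbf P(F)^{1-1/\ln d}\le C(\mathbf P(F)+1/d)$.

Let $\epsilon_i=\mathbf P(D_i\ne B_i,\ \omega_i\notin M)$. Then $\mathbf ED_i\le\mathbf E[D_i\mathbf 1_M(\omega_i)]+P(H)+\epsilon_i$. Since $D_i$ depends only on the states in $\{i\}\cup\mathbb N_i$,
$$\begin{aligned}\mathbf E[\Lambda D_i]&\ge\mathbf E[D_i\mathbf 1_M(\omega_i)]+\mathbf E[\Lambda_i\mathbf 1_H(\omega_i)]-\mathbf E[\Lambda_i\mathbf 1_H(\omega_i)(1-D_i)]\\&\ge\mathbf ED_i+\gamma(1-p)\xi-C(\epsilon_i+1/d).\end{aligned}$$
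For a node on a short cycle, the same final bound holds trivially after subtracting 2. Averaging and using (13), we obtain
$$\gamma(1-p)\xi-\frac Cd-2\zeta\le\Big(\alpha-\frac1n\sum_i\mathbf ED_i\Big)+\frac Cn\sum_i\epsilon_i.$$
Outside $M$ we have $|V-\tau|\ge\tau/2$. By (3), the right side is at most $C\Delta$. The left side is at least $c/\sqrt{d\ln d}-2\zeta$. ∎

## Appendix E: Proof of Lemma 5

(a) Ties have probability zero. Suppose that $|\mathbb D|=an>\alpha n$. Let $A$ consist of the $bn=\lceil\sqrt{2\theta}\,n\rceil$ transmitters with the smallest magnitudes.

Count the adjacent pairs $(i,j)\in A\times\mathbb D$ with $V_j>V_i$. By the rule, there are at most $(\ell-1)bn$ of them. By (1), their number is
$$\tfrac12\big[e(A,\mathbb D\setminus A)+e(A,\mathbb D)\big]\ge dn\big[b(a-b/2)-\theta\big].$$
Since $n>d$, it follows that
$$a\le\frac{\ell-1}{d}+\frac b2+\frac\theta b\le\Big(\alpha-\sqrt{2\theta}-\frac1d\Big)+\sqrt{2\theta}+\frac1{2n}<\alpha,$$
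a contradiction.

(b) By exchangeability, $\mathbf ED_i=\ell/(d+1)$. It remains to bound the second term of (3).

Let $z$ be the probability that an independent copy of $V$ exceeds $V_i$. Then $z$ is uniform on $(0,1)$ and $B_i=\mathbf 1(z\le\alpha)$. Given $z$, the number of larger neighbors is $\mathrm{Bin}(d,z)$. If $r=|z-\alpha|\ge2\delta$, Hoeffding's inequality gives $\mathbf P(D_i\ne B_i\mid z)\le e^{-dr^2/2}$.

The density of $V$ is bounded below near $\tau$, so $|V_i-\tau|\le Cr$ whenever $r\le c$. The second term of (3) is therefore at most
$$C\int_0^{2\delta}r\,dr+C\int_0^\infty re^{-dr^2/2}\,dr+e^{-dc^2/2}\,\mathbf E|V-\tau|=O(\delta^2+1/d).\qquad∎$$

## Appendix F: Proof of Theorem 3

By Lemma 5, the rank rule is admissible and has loss $\tau\sqrt{2\theta}+O(\theta)$. For this rule $\Delta_\sigma=\sigma^2\Delta_1$, which gives the upper bound.

For the lower bound, let $s=c_1\sqrt\theta$, where $c_1>0$ will be chosen below. Let $P_0$ and $P_1$ be the laws of a state for $\sigma=1$ and $\sigma=1+s$. We use the same subscripts for $\tau$, $\mathbb B$ and $g$. Direct computation with Gaussian densities gives
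$$\chi^2(P_0\|P_1)+\chi^2(P_1\|P_0)\le Cs^2,\qquad P_1(\mathbb B_0)=\alpha+(\kappa+o(1))s,\tag{14}$$
where $\kappa=\sqrt{2\tau_0/\pi}\,e^{-\tau_0/2}>0$.

Suppose, for arbitrarily large $d$, that an admissible rule has loss at most $\kappa\tau_0s/4$ under both laws. Let $S_0,S_1$ be the sets given by Lemma 4, whose constants are uniform for $\sigma\in[1,2]$. For large $d$,
$$\alpha-\kappa s/3\le P_j(S_j)\le\alpha\quad(j=0,1),\qquad P_0(S_0\triangle\mathbb B_0)=o(1).$$
By the Cauchy–Schwarz inequality and (14),
$$\big|(P_1-P_0)(S_0)-(P_1-P_0)(\mathbb B_0)\big|\le\sqrt{\chi^2(P_1\|P_0)\,P_0(S_0\triangle\mathbb B_0)}=o(s).$$
Hence $P_1(S_0)\ge\alpha+\kappa s/2$. We can therefore choose $M\subset S_0\setminus S_1$ such that $S=S_1\cup M$ has $P_1(S)=\alpha+\kappa s/2$. Note that $P_1(M)\le\kappa s$.

We apply Lemma 3 with $P=P_1$ and $q=m=P_1(S)$, so that $P_{S,q}=P_1$. Take
$$K_x=P_1^d(\cdot\mid\Gamma_x)\ \ (x\in S_1),\qquad K_x=P_0^d(\cdot\mid\Gamma_x)\ \ (x\in M).$$
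By (11), (14) and Lemma 4, the relative entropy in (5) is at most

- $\ln2$ on $S_1\cap\{g_1\ge1/2\}$;
- $\ln d$ on the rest of $S_1$, which has measure at most $C\sqrt s$;
- $2\ln d+Cds^2$ on $M$, which has measure at most $\kappa s$.

Consequently,
$$\varepsilon\le\frac4{\sqrt d}+C\sqrt{\frac{s\ln d}{d}}+Cs^2,$$
with $C$ independent of $c_1$. The middle term is $o(\theta)$, because $\theta\ge100/\sqrt d$. Choose $c_1$ so that $15Cc_1^2\le1/4$. Then, for large $d$,
$$15\varepsilon\le0.6\,\theta+0.25\,\theta+o(\theta)\le\theta.$$

Lemma 3 gives $\kappa c_1\sqrt\theta/2\le3\varepsilon\le\theta$, which is impossible as $\theta\to0$. Thus, for large $d$, every admissible rule loses more than $\kappa\tau_0c_1\sqrt\theta/4$ under one of the two laws. ∎
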